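# Testing Closeness Many Times With One Reference Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a single sample from an unknown distribution $p$ on $n$ elements can be reused for closeness testing. A tester holds $m_1$ draws from $p$. An analyst presents distributions $q_1,\dots,q_k$, choosing each after seeing the earlier verdicts. The tester takes $m_2$ draws from each $q_j$ and must distinguish $q_j=p$ from $\|q_j-p\|_1\ge\varepsilon$, with all $k$ verdicts correct with probability $2/3$. Write $m_1=\rho\, n^{2/3}/\varepsilon^{4/3}$ with $\rho\ge1$. For $n^{-1/12}\le\varepsilon\le 1/3$ and $k\le\exp(n^{1/7})$, we show that the optimal tradeoff, up to constant factors, is
$$m_2=\Theta\left(\max\left\{\frac{n\sqrt{\log(1+\min\{k,\rho\})}}{\varepsilon^2\sqrt{m_1}},\ \frac{\sqrt{n\log(1+k)}}{\varepsilon^2}\right\}\right),$$
whether or not the queries are adaptive. In particular, with equal sized samples, $\exp(n^{1/7})$ adaptive tests need the same sample sizes as one test. This improves on the best known bound even for queries fixed in advance. The algorithm recycles samples from the queries themselves, and we prove that a tester which treats each query separately cannot match it.

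## 1 Introduction

Two samples often have unequal sizes because one of them is a reference, such as a corpus, a control population or a holdout set. It is collected once and then compared with many smaller samples. These comparisons are seldom planned in advance. A designer submits a generative model, learns that it differs from the real data, adjusts it, and submits it again. Every verdict leaks information about the reference sample, so guarantees that assume independence from that sample no longer apply. The danger seems greatest when the reference sample is far too small to learn the distribution from.

For a single comparison, Bhattacharya and Valiant [3] showed that with $m_1$ draws from $p$, where $n^{2/3}/\varepsilon^{4/3}\le m_1\le n$, one needs $\Theta(n/(\varepsilon^2\sqrt{m_1}))$ draws from $q$. Their algorithm for estimating mixing times gains its speed by reusing large samples across $n$ comparisons that are fixed in advance. In this work we ask what such reuse costs in general. *How does the tradeoff between the two sample sizes change when one reference sample must serve $k$ adaptively chosen comparisons?*

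One would expect to pay twice: a factor of $\sqrt{\log k}$ for multiple testing, and a polynomial factor for adaptivity. We show that the second cost is absent. The first is also smaller than expected. In the main term of the tradeoff, the number of tests is capped by the *imbalance between the sample sizes*, so the correction disappears when the sizes are equal.

### 1.1 Related Work

Closeness testing with sublinear samples was introduced by Batu et al. [2]. Chan et al. [5] found its sample complexity for equal sized samples. Unequal sizes were considered by Acharya et al. [1]. The optimal tradeoff was found in [3] for $\varepsilon>n^{-1/12}$, and by Diakonikolas and Kane [7] for all $\varepsilon$. We use the technique of [7] of splitting frequent elements into several lighter ones.

The best previous bound for our problem comes from Diakonikolas, Gouleakis, Kane, Peebles and Price [6, Theorem 1.5]. They showed that a single test with error probability $\delta$ and $m_2\le m_1$ has optimal tradeoff
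$$m_2=\Theta\left(\frac{n\sqrt{\log(1/\delta)}}{\varepsilon^2\sqrt{\min\{m_1,n\}}}+\frac{\log(1/\delta)}{\varepsilon^2}\right).\tag{1}$$
Taking $\delta=1/(3k)$ handles $k$ non-adaptive queries. With equal sized samples this costs order $n^{2/3}(\log k)^{1/3}/\varepsilon^{4/3}$. Other problems about several unknown distributions, all fixed in advance, include testing whether a collection is homogeneous [11, 7] and classification or clustering with unequal budgets [10].

Reuse of a holdout set is the subject of adaptive data analysis. Dwork et al. [8], Blum and Hardt [4], and Nakkiran and Błasiok [12] control overfitting by counting the possible transcripts when few answers are positive. Combined with (1), this allows $t$ accepted queries at the price of replacing $\log(1/\delta)$ by $t\log k$. We use the same counting argument, but our theorem places no limit on the number of accepted queries.

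The closest idea to our algorithm is the private everlasting prediction of Naor, Nissim, Stemmer and Yan [13], in which a predictor builds its next training set from the queries it receives. Their accuracy guarantee assumes that the queries are drawn from the original distribution. Here the queries are adversarial, and possibly none of them equals $p$.

Finally, our statistic is quadratic for small counts and linear for large ones. Gupta and Price [9] used a Huber statistic of this kind for uniformity testing.

### 1.2 Our results

**Definition 1.** An *$(m_1,m_2)$-tester for $k$ queries* first receives $m_1$ independent draws from a distribution $p$ on $[n]$. In round $j=1,\dots,k$, an analyst chooses a distribution $q_j$ on $[n]$. The tester receives $m_2$ fresh independent draws from $q_j$ and announces ACCEPT or REJECT. The analyst knows $p$, the algorithm and all earlier verdicts, but does not see the tester's samples or coins. For every $p$ and every analyst, with probability at least $2/3$, the tester must accept all queries with $q_j=p$ and reject all queries with $\|q_j-p\|_1\ge\varepsilon$.

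Queries at distance strictly between $0$ and $\varepsilon$ are allowed and may receive either verdict. These are the queries with which an analyst can probe the reference sample.

**Theorem 1.** *Let $n^{-1/12}\le\varepsilon\le1/3$, $1\le k\le\exp(n^{1/7})$, and $m_1=\rho\,n^{2/3}/\varepsilon^{4/3}$ with $\rho\ge1$. Put*
$$m^\star=\max\left\{\frac{n\sqrt{\log(1+\min\{k,\rho\})}}{\varepsilon^2\sqrt{m_1}},\ \frac{\sqrt{n\log(1+k)}}{\varepsilon^2}\right\}.$$
*There is an $(O(m_1),O(m^\star))$-tester for $k$ queries. Conversely, every $(m_1,m_2)$-tester for $k$ queries has $m_2=\Omega(m^\star)$, even if it need only succeed on queries fixed in advance.*

Multiplying $m_1$ by a constant changes $m^\star$ by at most a constant factor, so the bounds match. The case $k=1$ is the tradeoff of [3]. The case $\rho=1$ gives the following.

**Corollary 1.** *For $n^{-1/12}\le\varepsilon\le 1/3$, one can answer $\exp(n^{1/7})$ adaptive closeness queries, all correctly with probability $2/3$, using $O(n^{2/3}/\varepsilon^{4/3})$ draws from $p$ in total and $O(n^{2/3}/\varepsilon^{4/3})$ draws from each query.*

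We do not claim that the exponent $1/7$ is optimal. By Proposition 2 in Appendix C, the corollary cannot hold beyond $\log k=O(n^{1/3}\varepsilon^{4/3})$.

Call a tester *memoryless* if, in every round, it accepts with a probability given by one fixed function of the reference sample, the current query's sample and a random seed drawn at the start. Call it *label-invariant* if, for each seed, this function is unchanged when the same permutation of $[n]$ is applied to both samples. Running the test of [3] repeatedly gives a tester with both properties. The next theorem shows that Theorem 1 requires a different kind of algorithm.

**Theorem 2.** *Let $\varepsilon$ and $m_1$ be as in Theorem 1.*

*(a) For $k\le\exp(n^{1/7})$, a memoryless $(m_1,m_2)$-tester for $k$ queries with $m_2\le m_1$ needs*
$$m_2=\Omega\left(\frac{n\sqrt{\log(1+k)}}{\varepsilon^2\sqrt{\min\{m_1,n\}}}\right),$$
*even on queries fixed in advance.*

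*(b) If $m_1\le n/8$, then for any $m_2$, every memoryless label-invariant tester fails against an analyst who makes $O(m_1^3\log m_1)$ adaptive queries.*

### 1.3 Outline

Section 2 states the algorithm and explains why it works. Section 3 gives the attack behind Theorem 2(b). Appendix A bounds the expectation and deviations of our statistic, and Appendix B proves that the algorithm is correct. Appendix C proves the lower bound of Theorem 1, and Theorem 2(a).

We describe the algorithm with Poisson sample sizes, which make the counts of different elements independent. Logarithms are natural and $n$ is assumed sufficiently large. The letter $C$ denotes absolute constants, and $o(\cdot)$ refers to $n\to\infty$, uniformly in $\varepsilon$, $k$, $m_1$ and the distributions.

## 2 Algorithms for Repeated $\ell_1$ Testing

Let $A$ be a large absolute constant. The constants $C$ do not depend on it. Set
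$$\ell=\log n,\qquad L=\log(10^4k),\qquad \Lambda=\log(1+\min\{k,\rho\}),\qquad \tau=\frac{\varepsilon^2}{10^{6}\,n},$$
$$m=Am^\star,\qquad R=\min\{n,Am_1\},\qquad s=m^2\tau,\qquad K=\left\lceil 400+n^{1/50}\frac mR\right\rceil .$$

### 2.1 Scoring a Single Query

Given positive integer *weights* $a=(a_1,\dots,a_n)$, we split element $i$ into $a_i$ *cells*, as in [7]. Each draw of $i$ is sent to one of its cells uniformly at random. Splitting preserves $\ell_1$ distances. After splitting, a vector $r$ has squared $\ell_2$ norm
$$\|r\|_a^2=\sum_i r_i^2/a_i .$$

> **Algorithm 1: The Score of a Query**
>
> We are given weights $a$, the cell counts $X_c$ of a *reference sample* of $\mathrm{Pois}(N)$ draws from a distribution $r$, and a query $q$.
>
> 1. Take $\mathrm{Pois}(m)$ draws from $q$, and let $Y_c$ be their cell counts.
> 2. Return
> $$Z=\sum_c\left(Y_c\min\{Y_c-1,K\}-\frac{2m}{N}X_cY_c+\frac{m^2}{N^2}X_c(X_c-1)\right).$$

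Without the truncation at $K$, this is a multiple of the unbiased $\ell_2$ statistic of [5, 3]. With it, $Z$ tracks a Huber distance. Let $h(x)=x^2$ for $|x|\le K$ and $h(x)=2K|x|-K^2$ otherwise, and define
$$H_a(q,r)=\sum_{i}a_i\,h\!\left(\frac{m(q_i-r_i)}{a_i}\right).$$
Up to noise, $Z$ lies between $H_a(q,r)/5$ and $3H_a(q,r)$. When there are at most $20n$ cells, distributions at $\ell_1$ distance $\varepsilon$ have $H_a>10^4s$. So $s$ is the scale that the test must resolve.

### 2.2 Recycling the Queries

Let $G$ be the least integer $g\ge0$ with $2^gR\ge\min\{n,RL\ell^7\}$. The algorithm runs in phases $g=0,\dots,G+2$, with the following parameters.

| Phase | Splitting size $M_g$ | Reference size $N_g$ | Acceptance threshold $\theta_g$ | Retention threshold $u_g$ |
|---|---|---|---|---|
| $g<G$ | $2^gR$ | $R/(g+1)^2$ | $s$ | $m^2/M_{g+1}$ |
| $G$ | $2^GR$ | $R/(G+1)^2$ | $s$ | $s$ |
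| $G+1$ | $2^GR$ | $2^GR$ | $19s$ | $19s$ |
| $G+2$ | $2^GR$ | $\ell^3/\tau$ | $613s$ | none |

For $g\le G+1$, let $t_g=\lceil (M_{g+1}+N_{g+1})/m\rceil$.

> **Algorithm 2: Repeated Closeness Testing**
>
> Take independent samples from $p$ of sizes $\mathrm{Pois}(R)$ and $\mathrm{Pois}(N_0),\dots,\mathrm{Pois}(N_G)$. Let $a_i$ be one plus the count of $i$ in the first sample. The others are the reference samples of phases $0,\dots,G$. Start in phase $0$. Each phase begins with an empty *pool*.
>
> In phase $g$, on query $q$:
>
> 1. Compute $Z$ by Algorithm 1, using the current weights and reference sample. ACCEPT if $Z\le\theta_g$. Otherwise REJECT.
> 2. If $g\le G+1$ and $Z\le u_g$, *retain* $q$: add $\mathrm{Pois}(m)$ further draws from $q$ to the pool.
> 3. If $t_g$ queries have now been retained in this phase, thin the pool into two disjoint samples of sizes $\mathrm{Pois}(M_{g+1})$ and $\mathrm{Pois}(N_{g+1})$. Add the counts of the first to the weights. If $g\ge G$, make the second the reference sample of phase $g+1$. Move to phase $g+1$.

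The phases $g<G$ remove the cost of multiple testing. The noise in $Z$ comes from elements of $p$ that are fairly heavy but have not been split. This noise endangers only those queries that are already near $p$. Such a query shares the heavy elements of $p$, so its draws help to split them, even if the query is rejected. After about $m_1/m_2$ near queries, the amount of splitting has doubled and the variance bound has halved. The union bound therefore runs, in effect, over about $m_1/m_2$ queries instead of $k$.

The last three phases remove the cost of adaptivity. The part of $Z$ that is quadratic in the reference sample is the same for every query in a phase, so the analyst cannot influence it. The linear part is so concentrated that a reference of size $N$ withstands about $N^2\tau$ leaked bits, up to logarithmic factors. Each acceptance leaks about $\log k$ bits, but it also gives the tester $m$ fresh draws from a distribution close to $p$. The tester thus collects a larger reference before the old one wears out. After two replacements the reference is accurate for all queries at once. Each replacement lets the reference drift from $p$ by a further constant factor, which is why the thresholds rise.

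**Proposition 1.** *Under the assumptions of Theorem 1, with probability at least $0.9$, Algorithm 2 takes $O(m_1)$ draws from $p$, takes $O(m^\star)$ draws from each query, and answers all $k$ queries correctly.*

Stopping the algorithm if it exceeds its budget gives the upper bound in Theorem 1. The proposition is proved in Appendix B.

## 3 Attacking Testers Without Memory

We now prove Theorem 2(b), which shows that adaptivity does break the usual testers.

Take $d=4m_1$ disjoint pairs of elements of $[n]$. For $F\subseteq[d]$, let $q_F$ put mass $1/d$ on the second element of each pair in $F$, and on the first element of every other pair. Let $p=q_\emptyset$, so that $\|q_F-p\|_1=2|F|/d$.

Fix the reference sample and the seed, and let $f(F)$ be the probability that $q_F$ is accepted. If the reference sample misses pair $i$, then swapping the two elements of that pair leaves the sample unchanged. Label invariance then gives $f(F\cup\{i\})=f(F)$.

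The analyst starts from $F=\emptyset$. For $i=1,\dots,d$, she estimates $f(F)$ and $f(F\cup\{i\})$ to within $\xi=1/(40m_1)$ by repeating these queries. She adds $i$ to $F$ unless the estimate drops by more than $2\xi$. By Hoeffding's inequality, $O(m_1^3\log m_1)$ queries make all the estimates accurate with probability $0.99$.

In that case every missed pair is added, and each of the at most $m_1$ other pairs lowers $f$ by at most $4\xi$. The final set satisfies $\|q_F-p\|_1\ge 3/2$ and $f(F)\ge f(\emptyset)-0.1$. She now queries $p$ and $q_F$. Both verdicts are correct with probability at most $f(\emptyset)(1.1-f(\emptyset))<0.31$. So the tester succeeds with probability at most $0.32$. ∎

## Appendix A: Expectation and Concentration Bounds

We use the following standard facts about $Y\sim\mathrm{Pois}(\mu)$.

- $\mathbb E[Yf(Y-1)]=\mu\,\mathbb E f(Y)$.
- $\Pr[Y\ge y]\le(e\mu/y)^y$ for $y\ge\mu$. Also $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ and $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.
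- (Poincaré inequality) $\mathrm{Var}f(Y)\le\mu\,\mathbb E(f(Y+1)-f(Y))^2$.
- (Bernstein's inequality) For independent $Y_c\sim\mathrm{Pois}(\mu_c)$ and a fixed vector $\phi$, with probability at least $1-2e^{-x}$,
$$|\langle Y-\mu,\phi\rangle|\le\Big(2x\sum_c\mu_c\phi_c^2\Big)^{1/2}+x\|\phi\|_\infty .$$

### A.1 Relations Among the Parameters

Define
$$\kappa=\frac{\ell^4m}{R},\qquad \omega_g=1+(g+1)^3\sqrt{\frac mR},\qquad D_g=\frac{\omega_g\,m}{\sqrt{M_g}} .$$
Here $D_g$ will be the noise level of $Z$ in phase $g$. The definitions give
$$\kappa/K\le\ell^4n^{-1/50},\qquad L\le2n^{1/7},\qquad G+3\le\ell,\qquad M_G\le2\min\{n,RL\ell^7\}.$$

**Lemma 1.** *For any constant $B\ge2$, the following hold if $A$, and then $n$, are large enough.*

*(a) $\sqrt n\le m\le R$, $\ m^2n\tau^2\ge BL$, $\ m^2R\tau^2\ge B\Lambda$, and $R^2\tau\ge mR\tau\ge n^{1/3}$.*

*(b) $K^2L\le s/B$ and $L^2\kappa^2\ell^4m^2/R=o(s^3)$.*

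*(c) For $g<G$, $\ D_g^2L\le u_g^2/B$ and $D_g^2\Lambda(g+1)\le s^2/B$. For $g\ge G$, $\ D_g^2L\le s^2/B$.*

*(d) For $g\le G+1$, $\ t_gL\ell^6\le N_g^2\tau$.*

*(e) For $g<G$, $\ \min\{k,t_g\}\le2^{g+3}e^{2\Lambda}$ and $u_g\ge10^5s$.*

*Proof.* (a) Let $m_0=n^{2/3}/\varepsilon^{4/3}$, which is at most $n^{7/9}$. The first term of $m^\star$ equals $m_0\sqrt{\Lambda/\rho}\le m_0$. The second is at most $m_0$ because $\log(1+k)\le n^{2/9}\le n^{1/3}\varepsilon^{4/3}$. Hence $m\le R$.

The second term of $m^\star$ gives $m\ge\sqrt n/\varepsilon^2$ and $m^2n\tau^2\ge10^{-12}A^2\log(1+k)\ge BL$. This also bounds $m^2R\tau^2$ when $R=n$. When $R=Am_1$, the first term gives $m^2R\tau^2\ge10^{-12}A^3\Lambda$. Finally, $mR\tau=\sqrt{R\cdot m^2R\tau^2}\ge\sqrt R\ge n^{1/3}$.

Below we use (a) with a larger constant in place of $B$. We also use that $L^2$ times any fixed power of $\ell$ is $o(n^{1/3})$.

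(b) Since $n\tau\le1$, we have $s\ge m^2n\tau^2$. Therefore
$$\frac{K^2L}{s}\le\frac{CL}{m^2n\tau^2}+\frac{2n^{1/25}L}{R^2\tau}\le\frac1B,\qquad 
\frac{L^2\kappa^2\ell^4m^2}{Rs^3}=\frac{L^2\ell^{12}}{(m^2R\tau^2)(R^2\tau)}=o(1).$$

(c) We always have $\omega_g^2\le2+2\ell^6m/R$. For $g<G$ we have $M_g<\min\{n,RL\ell^7\}$, so
$$\frac{D_g^2L}{u_g^2}=\frac{4\omega_g^2M_gL}{m^2}\le\frac{8nL}{m^2}+\frac{8L^2\ell^{13}}{m},\qquad
\frac{D_g^2\Lambda(g+1)}{s^2}\le\frac{4(g+1)^7}{2^g}\cdot\frac{\Lambda}{m^2R\tau^2}.$$
Both are at most $1/B$ by (a).

For $g\ge G$ we have $D_g^2L/s^2=\omega_g^2L/(m^2M_G\tau^2)$. If $M_G\ge RL\ell^7$, this is at most $4/\ell$. Otherwise $M_G\ge n$, and it is at most
$$\frac{2L}{m^2n\tau^2}+\frac{2\ell^6L}{(m\sqrt n\,\tau)(R\sqrt n\,\tau)} .$$
The first term is small by (a). The second is $o(1)$, because $m\sqrt n\,\tau\ge\sqrt L$ and $R\sqrt n\,\tau\ge10^{-6}n^{1/6}\varepsilon^{2/3}\ge10^{-6}n^{1/9}$, while $\sqrt L\le2n^{1/14}$.

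(d) For $g\le G$ we have $t_g\le3M_{g+1}/m\le6RL\ell^7/m$ and $N_g\ge R/\ell^2$. It suffices that $6L^2\ell^{17}\le mR\tau$, which follows from (a).

For $g=G+1$ we have $t_g\le3\ell^3/(m\tau)$, so it suffices that $M_G^2m\tau^2\ge3L\ell^9$. If $M_G\ge RL\ell^7$, the left side is at least $L^2\ell^{14}$. If $M_G\ge n$, it is at least $10^{-12}\varepsilon^4m\ge10^{-12}n^{1/3}$.

(e) We have $t_g\le6\cdot2^gR/m$ and $R/m\le m_1/m^\star\le\rho^{3/2}/\sqrt{\log2}$. This gives the first claim. Also $u_g\ge m^2/(2n)=s/(2n\tau)\ge10^5s$. ∎

### A.2 Splitting and the Distance $H_a$

**Lemma 2.** *Let $r$ be a distribution, let $F_i\sim\mathrm{Pois}(Mr_i)$ be independent, and suppose $a_i\ge1+F_i$ for all $i$. With probability at least $1-6/M-1/n$,*
$$\|r\|_a^2\le 2/M\qquad\text{and}\qquad\max_i r_i/a_i\le16\ell/M .$$

*Proof.* Let $\nu_i=Mr_i$. The variable $\nu_i^2/(1+F_i)$ has mean at most $\nu_i$. By the Poincaré inequality its variance is at most
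$$\nu_i^5\,\mathbb E\frac1{(F_i+1)^2(F_i+2)^2}\le6\nu_i^5\,\mathbb E\frac{1}{(F_i+1)\cdots(F_i+4)}\le6\nu_i .$$
Chebyshev's inequality gives the first claim with probability $1-6/M$. The second can fail at $i$ only if $\nu_i>16\ell$ and $F_i<\nu_i/2$, which has probability at most $n^{-2}$. ∎

**Lemma 3.** *$H_a(q,r)$ is symmetric, convex in $q$, and non-increasing in each $a_i$. It satisfies $H_a(q,p)\le2H_a(q,r)+2H_a(r,p)$. Moreover, let $w$ be the vector equal to $m(q_i-r_i)/a_i$ on each cell of $i$, and let $H=H_a(q,r)$. Then for every vector $z$ indexed by cells,*
$$\sum_c|w_cz_c|\le\sqrt H\,\|z\|_2+\frac HK\|z\|_\infty .\tag{2}$$

*Proof.* The function $h$ is even and convex, with $h(0)=0$ and $h(2x)\le4h(x)$. These facts give all the claims except (2). We also have
$$|x|\min\{|x|,K\}\le h(x)\le2|x|\min\{|x|,K\}.\tag{3}$$
Since $H=\sum_ch(w_c)$, the entries of $w$ with $|w_c|\le K$ have $\ell_2$ norm at most $\sqrt H$. The others have $\ell_1$ norm at most $H/K$. ∎

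### A.3 The Statistic With an Exact Reference

**Lemma 4.** *Suppose there are at most $20n$ cells. Let $Y_c\sim\mathrm{Pois}(\mu_c)$ be independent and let $0\le\lambda_c\le\kappa$. Put $H=\sum_ch(\mu_c-\lambda_c)$ and*
$$W=\sum_c\left(Y_c\min\{Y_c-1,K\}-2\lambda_cY_c+\lambda_c^2\right).$$
*Then $H/4-1\le\mathbb EW\le2H$. For every $x>0$, with probability at least $1-2e^{-x}$,*
$$|W-\mathbb EW|\le H/100+C\left(\|\lambda\|_2\sqrt x+K^2x\right).$$

*Proof.* Fix a cell and drop its subscript. Write $f(Y)$ for its summand and $h$ for $h(\mu-\lambda)$. Then
$$\mathbb Ef=\mu\,\mathbb E\min\{Y,K\}-2\lambda\mu+\lambda^2=(\mu-\lambda)^2-\mu\,\mathbb E(Y-K)_+ .$$

If $\mu\le100\kappa$, then $h=(\mu-\lambda)^2$. Also $\mu\,\mathbb E(Y-K)_+\le\mu^2(e\mu/K)^K\le n^{-3}$, since $e\mu/K\le n^{-1/100}$ and $K\ge400$.

If $\mu>100\kappa$, then $\lambda\le\min\{\mu,K\}/100$. From $\min\{Y,K\}\ge K(1-(1-1/K)^Y)$ we get
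$$(1-1/e)\min\{\mu,K\}\le K(1-e^{-\mu/K})\le\mathbb E\min\{Y,K\}\le\min\{\mu,K\}.$$
Hence $0.6\,\mu\min\{\mu,K\}\le\mathbb Ef\le\mu\min\{\mu,K\}$, and (3) gives $h/4\le\mathbb Ef\le2h$. Summing over cells proves the bounds on $\mathbb EW$.

Next let $\bar f=f-\mathbb Ef$. We claim that for $|\zeta|\le1/(10K^2)$,
$$\log\mathbb Ee^{\zeta\bar f(Y)}\le C\zeta^2(\lambda^2+Kh).\tag{4}$$
The increment $f(y+1)-f(y)$ equals $2(y-\lambda)$ for $y\le K$ and $K-2\lambda$ for $y>K$. Its absolute value is therefore at most $\min\{2K,2|y-\lambda|\}$.

Suppose $\mu>K$, and let $Y'$ be an independent copy of $Y$. Jensen's inequality and symmetry give
$$\mathbb Ee^{\zeta\bar f(Y)}\le\mathbb E\cosh\big(2K\zeta(Y-Y')\big)=\exp\big(2\mu(\cosh(2K\zeta)-1)\big)\le\exp(C\zeta^2K^2\mu).$$
Since $K\mu\le2h$, this proves (4).

Suppose $\mu\le K$. Then $|\bar f(y)|\le2K(y+K)$. So $|\zeta\bar f(y)|\le3$ for $y\le10K$, while $|\bar f(y)|\le3Ky$ and $|\zeta\bar f(y)|\le y/2$ for $y>10K$. Using $e^z\le1+z+z^2e^{|z|}$,
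$$\log\mathbb Ee^{\zeta\bar f(Y)}\le\zeta^2\Big(e^3\,\mathrm{Var}f(Y)+\sum_{y>10K}9K^2y^2e^{y/2}\frac{\mu^y}{y!}\Big).$$
The sum is at most $C\mu^2$, because $K^2\mu^y/y!\le\mu^2K^y/y!\le\mu^2(e/10)^y$. The Poincaré inequality gives $\mathrm{Var}f(Y)\le4\mu^2+4\mu(\mu-\lambda)^2$. Here $h=(\mu-\lambda)^2$ and $\mu^2\le2\lambda^2+2h$, so (4) follows.

Summing (4) over cells and applying the Chernoff method gives, with probability $1-2e^{-x}$,
$$|W-\mathbb EW|\le C\sqrt{x(\|\lambda\|_2^2+KH)}+CK^2x.$$
The AM–GM inequality finishes the proof. ∎

### A.4 The Statistic $Z$ Under Adaptive Queries

We fix the analyst's coins, so that each query is a function of the earlier verdicts.

The pool is not examined until its phase ends. Conditionally on the course of that phase, it is therefore a Poisson sample from the average $\bar q$ of the retained queries. The two samples formed in step 3 are independent Poisson samples from $\bar q$.

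Let $r$ denote the distribution from which the reference sample of phase $g$ is drawn. Thus $r=p$ for $g\le G$, and $r$ is the previous phase's $\bar q$ for $g>G$. Let $R_g=R$ for $g\le G$ and $R_g=M_G$ for $g>G$.

**Definition 2.** Phase $g$ *starts well* if there are at most $20n$ cells, $\|r\|_a^2\le16/M_g$, and $\max_ir_i/a_i\le16\ell/R_g$.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Condition on the history before phase $g$, including $a$ and $r$ but not the reference counts $X$ of phase $g$. Suppose the phase starts well. Then with probability at least $1-\frac1{100(g+1)^2}-\frac2n$, the counts $X$ are "good" in the following sense. For every query $q$ that the analyst can present in this phase and every $1\le x\le L$, with probability at least $1-4e^{-x}$ over $Y$,*
$$\frac{H_a(q,r)}5-\eta_g(x)\ \le\ Z\ \le\ 3H_a(q,r)+\eta_g(x),\qquad\text{where }\ \eta_g(x)=\frac s{10}+C_1D_g\sqrt x .\tag{5}$$

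*Proof.* On each cell of $i$, put $\lambda_c=mr_i/a_i$ and $\mu_c=mq_i/a_i$. Then $\lambda_c\le\kappa$ and $\|\lambda\|_2\le4m/\sqrt{M_g}$. Let $w=\mu-\lambda$, $H=H_a(q,r)$, $\gamma=m/N_g$ and $\phi=\gamma X-\lambda$. In every phase $\gamma\le(g+1)^2m/R$. With $W$ as in Lemma 4, expanding gives
$$Z=W+U-2\langle w,\phi\rangle-2\langle Y-\mu,\phi\rangle,\qquad U=\sum_c(\phi_c^2-\gamma^2X_c).\tag{6}$$

*Quantities that do not depend on the query.* We have $\mathbb EU=0$, $\mathrm{Var}\,U=2\gamma^2\|\lambda\|_2^2$ and $\mathbb E\phi_c^2=\gamma\lambda_c$. Apply Chebyshev's inequality once and Markov's inequality twice, each with failure probability $1/(300(g+1)^2)$. This gives
$$|U|\le CD_g,\qquad\sum_c\lambda_c\phi_c^2\le CD_g^2,\qquad\|\phi\|_2^2\le\frac{300\ell^2m^2}{N_g}\le\frac{300\ell^4m^2}{R}.\tag{7}$$
Let $b=\ell\max\{1,N_g/R_g\}$. Each $X_c$ has mean at most $16b$, so $\max_cX_c\le100b$ with probability at least $1-1/n$. On this event,
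$$\|\phi\|_\infty\le100b\gamma\le100\ell^3m/R\le\kappa .$$

*The term $\langle w,\phi\rangle$.* We show that, except with a further probability $1/n$,
$$|\langle w,\phi\rangle|=o(H+s)\quad\text{uniformly over all possible queries of the phase.}\tag{8}$$
In phase $G+2$, (7) gives $\|\phi\|_2^2\le300s/\ell$. Then (8) holds for every distribution $q$, by (2) and $\kappa=o(K)$.

Now let $g\le G+1$, so that $b=\ell$. Since $\theta_g\le u_g$, every accepted query is retained. Each query of the phase is therefore determined by a string of fewer than $k$ verdicts, of which fewer than $t_g$ are acceptances. So all the queries lie in a family of at most $k^{t_g}$ distributions, and this family does not depend on $X$.

Fix $q$ in the family. Let $w'$ be $w$ with its entries of absolute value above $K$ set to zero. Then $\|w'\|_2\le\sqrt H$ and $|\langle w-w',\phi\rangle|\le\kappa H/K=o(H)$.

Put $\tilde X_c=\min\{X_c,100\ell\}$ and $\tilde\phi=\gamma(\tilde X-\mathbb E\tilde X)$. The Poisson tail bound gives $\mathbb E(X_c-\tilde X_c)\le n^{-10}$. Hence $\|\phi-\tilde\phi\|_2=o(1)$ on the event $\max_cX_c\le100\ell$. By Hoeffding's inequality and Lemma 1(d),
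$$\Pr\left[|\langle w',\tilde\phi\rangle|>\frac{\|w'\|_2\sqrt s}{\ell}\right]\le2\exp\left(-\frac{N_g^2\tau}{5000\,\ell^4}\right)\le2\exp\left(-\frac{t_gL\ell^2}{5000}\right)\le\frac{1}{n\,k^{t_g}} .$$
A union bound over the family proves (8).

*The term $\langle Y-\mu,\phi\rangle$.* Fix $X$ with all the properties above. By (7), and by (2) with $z_c=\phi_c^2$,
$$\sum_c\mu_c\phi_c^2\le CD_g^2+\kappa\|\phi\|_2\sqrt H+\kappa^2H/K .$$
Apply Bernstein's inequality and then Young's inequality. With probability $1-2e^{-x}$,
$$|\langle Y-\mu,\phi\rangle|\le\frac H{200}+CD_g\sqrt x+C\big(x\kappa\|\phi\|_2\big)^{2/3}+CKx .$$
The third term is $o(s)$ by (7) and Lemma 1(b).

Substituting these bounds and Lemma 4 into (6) gives, with probability $1-4e^{-x}$,
$$|Z-\mathbb EW|\le H/50+CD_g\sqrt x+CK^2L+o(H+s).$$
Since $H/4-1\le\mathbb EW\le2H$ and $K^2L\le s/B$, this implies (5) when $B$ is large. ∎

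## Appendix B: Proof of Proposition 1

We first list the ways in which the algorithm can be unlucky. We then show that it is correct whenever none of them occurs.

For $g<G$, let $x_g=\min\{L,20\Lambda(g+1)\}$. By Lemma 1(c) and (e), with $B$ large,
$$\eta_g(L)\le\frac{u_g}{100}\ \text{ and }\ \eta_g(x_g)\le\frac s5\quad(g<G),\qquad\qquad\eta_g(L)\le\frac s5\quad(g\ge G).\tag{9}$$
Call a query $q$ in a phase $g<G$ *near* if $H_a(q,p)\le u_g/10$. Whether a query is near is determined before its sample is drawn.

### B.1 The Failure Events

1. Some Poisson sample has more than twice its expected size, or the conclusion of Lemma 2 fails when the weights are set or updated. There are at most $2k+O(\ell)$ samples, each of mean at least $\sqrt n$, and the weights are set at most $\ell$ times. So this has probability $o(1)$.

2. Some phase starts well, but its reference counts are not good. By Lemma 5 this has probability at most $0.02+o(1)$.

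3. In a phase that starts well and has good reference counts, some query violates (5) with $x=L$. This has probability at most $4ke^{-L}<0.001$.

4. In such a phase with $g<G$ and $x_g<L$, one of the first $\min\{k,t_g\}$ near queries violates (5) with $x=x_g$. By Lemma 1(e) and $\Lambda\ge\log2$, this has probability at most
$$\sum_{g\ge0}2^{g+5}e^{2\Lambda-20\Lambda(g+1)}\le\sum_{g\ge0}2^{g+5-18(g+1)}<0.001 .$$

With probability at least $0.9$ none of these occurs, and we assume so from now on.

The algorithm then takes at most $2(R+\sum_{g\le G}N_g)\le6R$ draws from $p$, and at most $4m$ from each query. The number of cells never exceeds $n+2\sum_gM_g\le n+8M_G\le17n$.

We show by induction that every phase starts well, that every query equal to $p$ is accepted, and that every accepted query satisfies $H_a(q,p)\le10^4s$. This suffices. Indeed, (2) with $z\equiv1$ shows that an accepted query has
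$$\|q-p\|_1\le\frac{\sqrt{20n\cdot10^4s}+10^4s}{m}\le\sqrt{0.2}\,\varepsilon+0.01\,\varepsilon^2\frac mn<\varepsilon .$$
Phase $0$ starts well by Lemma 2.

### B.2 The Phases $g<G$

Here $r=p$. By (5) with $x=L$ and by (9), a near query has $Z\le0.31u_g$, so it is retained. The phase therefore contains at most $\min\{k,t_g\}$ near queries, and all of them satisfy (5) with $x=x_g$.

It follows that a query equal to $p$ has $Z\le s/5$ and is accepted. An accepted near query has $H_a(q,p)\le5(s+s/5)=6s$. A query that is not near has $Z\ge u_g/50-u_g/100>s$, and is rejected.

It remains to show that phase $g+1$ starts well. Let $a'$ be its weights. Every retained query has $H_a(q,p)\le5(u_g+u_g/100)\le6u_g$. By Lemma 3, their average satisfies $H_{a'}(\bar q,p)\le6u_g$.

Lemma 2 gives $\|\bar q\|_{a'}^2\le2/M_{g+1}$ and $\bar q_i/a'_i\le16\ell/R$. The bound $p_i/a_i'\le16\ell/R$ persists, because weights only increase. Hence $m|\bar q_i-p_i|/a_i'\le K$ for all $i$, so $H_{a'}(\bar q,p)=m^2\|\bar q-p\|_{a'}^2$. Since $u_g=m^2/M_{g+1}$,
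$$\|p\|_{a'}^2\le2\|\bar q\|_{a'}^2+2\|\bar q-p\|_{a'}^2\le\frac{16}{M_{g+1}},$$
as required.

### B.3 The Phases $G$, $G+1$ and $G+2$

Phases $G+1$ and $G+2$ start well by Lemma 2 applied to $r$. In all three phases, by (9), every query satisfies
$$H_a(q,r)/5-s/5\le Z\le3H_a(q,r)+s/5 .$$

In phase $G$ we have $r=p$. So $p$ is accepted, and accepted queries have $H_a(q,p)\le6s$.

In phase $G+1$, $r$ is an average of queries accepted in phase $G$. Lemma 3 gives $H_a(r,p)\le6s$. A query equal to $p$ has $Z\le18.2s$ and is accepted. An accepted query has $H_a(q,r)\le96s$, and so $H_a(q,p)\le2(96+6)s=204s$.

In phase $G+2$ we likewise have $H_a(r,p)\le204s$. A query equal to $p$ has $Z\le612.2s$ and is accepted. An accepted query has $H_a(q,r)\le3066s$, and so $H_a(q,p)\le6540s$. This completes the induction. ∎

## Appendix C: Lower Bounds for Repeated $\ell_1$ Testing

In this appendix we keep only the notation of Theorem 1 and $\Lambda=\log(1+\min\{k,\rho\})$. All queries are fixed in advance, possibly at random. We use that total variation distance is at most $\frac12\sqrt{\chi^2}$.

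### C.1 The Second Term

We hide one copy of Paninski's instance [14] among the $k$ queries.

**Proposition 2.** *For every $k\ge1$, every tester for $k$ queries has $m_2=\Omega(\sqrt{n\log(1+k)}/\varepsilon^2)$, even if it knows $p$.*

*Proof.* Let $p$ be uniform on $d=\lfloor n/2\rfloor$ pairs of elements. For $z\in\{\pm1\}^d$, let $q_z$ give the elements of pair $i$ masses $(1\pm\varepsilon z_i)/(2d)$. Then $\|q_z-p\|_1=\varepsilon$.

Compare the experiment in which all queries equal $p$ with the one in which a uniformly random query is replaced by $q_z$, for uniform $z$. A tester distinguishes these with advantage $1/3$.

The likelihood ratio is an average of $k$ variables that are independent and have mean one in the first experiment. Each has second moment
$$\mathbb E_{z,z'}\left(1+\varepsilon^2\langle z,z'\rangle/d\right)^{m_2}\le\exp\left(m_2^2\varepsilon^4/(2d)\right).$$
If $m_2^2\varepsilon^4/(2d)\le c\log(1+k)$ with $c\le1$, then $\chi^2\le((1+k)^c-1)/k\le c$. For small $c$ this is a contradiction. ∎

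### C.2 A Family With Hidden Heavy Elements

We use a random version of the heavy/light instances of [5, 3, 7]. Assume $m_2\le m_1\le\alpha_0n$, where $\alpha_0\le1/100$ is a small constant. By Proposition 2 we may also assume $m_2=\Omega(\sqrt n)$. Put
$$\alpha=m_1/n,\qquad\lambda=m_2/n,\qquad\nu=m_2/m_1=\lambda/\alpha,\qquad\delta=3\varepsilon .$$

Each element is independently *heavy* with probability $\alpha$, and *light* otherwise. A heavy element has $\tilde p_i=\tilde q_i=1/m_1$. A light element has $\tilde p_i=1/n$ and $\tilde q_i=(1\pm\delta)/n$, with an independent uniform sign. Let $p$ and $q$ be the normalizations of $\tilde p$ and $\tilde q$. With probability $1-o(1)$, both total masses are $2-\alpha+o(1)$, they differ by $o(\delta)$, and $\|\tilde p-\tilde q\|_1\ge0.98\delta$. In that case $\|p-q\|_1\ge\varepsilon$.

We give the tester reference counts $X_i\sim\mathrm{Pois}(m_1\tilde p_i)$. For a query $p$ or $q$ we give it counts with means $m_2\tilde p_i$ or $m_2\tilde q_i$ respectively. Since $\log k=o(\sqrt n)$, with probability $1-o(1)$ all these samples are at least as large as the tester requires. It can then be run on random subsamples of them.

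For a light element, the likelihood ratio of a query count $y$ under $q$ against $p$ is $1+\xi(y)$, where
$$\xi(y)=\tfrac12\left(e^{-\delta\lambda}(1+\delta)^y+e^{\delta\lambda}(1-\delta)^y\right)-1 .$$
Taylor's theorem in $\delta$ gives
$$|\xi(0)|\le C\delta^2\lambda^2,\qquad|\xi(1)|\le C\delta^2\lambda,\qquad|\xi(y)|\le C\delta^23^y .\tag{10}$$
Since $\lambda\le\alpha$, it follows that
$$\Gamma:=\sum_{y\ge0}\frac{\lambda^y}{y!}\alpha^{y-1}\xi(y)^2\le C\delta^4\left(\frac{\lambda^4}\alpha+\lambda^3+\alpha\lambda^2\right),\qquad\text{so}\qquad n\Gamma\le\frac{C\varepsilon^4m_1m_2^2}{n^2}.\tag{11}$$

### C.3 The First Term

**Proposition 3.** *Under the assumptions of Theorem 1, every $(m_1,m_2)$-tester for $k$ queries has $m_2=\Omega\big(n\sqrt\Lambda/(\varepsilon^2\sqrt{m_1})\big)$.*

*Proof.* For $m_1>\alpha_0n$ this follows from Proposition 2. Otherwise suppose $m_2\le c\,n\sqrt\Lambda/(\varepsilon^2\sqrt{m_1})$ for a small constant $c$. Let $t=\min\{k,\lfloor\rho\rfloor\}$. Then $\Lambda\le2\log(1+t)$ and $t\nu\le c\sqrt{\Lambda/\rho}\le1$. In particular $m_2\le m_1$, so Section C.2 applies.

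We use only the first $t$ rounds. Under $P_0$ all $t$ queries equal $p$. Under $P_j$ the $j$-th query is $q$ instead. A tester distinguishes $P_0$ from $\frac1t\sum_jP_j$ with advantage $1/3-o(1)$.

Fix an element. Let $Y_1,\dots,Y_t$ be its query counts, and let $S=X+\sum_jY_j$ be its total count. Under $P_0$, $S$ has mean $T=1+t\nu\le2$ if the element is heavy, and mean $\alpha T$ if it is light. The posterior probability that it is light depends on the counts only through $S$. It equals
$$\pi(S)=\frac{(1-\alpha)e^{-\alpha T}\alpha^S}{(1-\alpha)e^{-\alpha T}\alpha^S+\alpha e^{-T}}\le\min\{1,e^2\alpha^{S-1}\}.$$

The element contributes the factor $1+\pi(S)\xi(Y_j)$ to $\mathcal L_j=dP_j/dP_0$. Elements are independent, so
$$\mathbb E_0[\mathcal L_j\mathcal L_{j'}]=\big(1+(1-\alpha)I_{jj'}\big)^n,\qquad I_{jj'}=\mathbb E_0\big[\pi(S)\xi(Y_j)\xi(Y_{j'})\mid\text{light}\big].$$

Since $S\ge Y_j$, we have $I_{jj}\le e^2\Gamma$. By (11), $nI_{jj}\le Cc^2\log(1+t)$.

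For $j\ne j'$, define $F(u)=\mathbb E\,\pi(\mathrm{Pois}(u))$ and
$$(\mathcal DF)(u)=\tfrac12\big(F(u+\delta\lambda)+F(u-\delta\lambda)\big)-F(u).$$
Multiplying by $1+\xi(Y_j)$ shifts the mean of $Y_j$ by $\pm\delta\lambda$ with a uniform sign. Hence $I_{jj'}=(\mathcal D^2F)(\alpha T)$. The fourth derivative of $F$ is the expected fourth difference of $\pi$, so its absolute value is at most $16$. Thus $|I_{jj'}|\le4\delta^4\lambda^4$, and
$$n|I_{jj'}|\le4(n\delta^4\alpha\lambda^2)\,\alpha\nu^2\le Cc^2\Lambda/t^2\le 2Cc^2 .$$

Combining the two cases,
$$\chi^2\Big(\tfrac1t\sum_jP_j\,\Big\|\,P_0\Big)\le\frac{(1+t)^{Cc^2}-1}{t}+e^{2Cc^2}-1=O(c^2).$$
For small $c$ this is a contradiction. ∎

Propositions 2 and 3 give the lower bound in Theorem 1.

### C.4 Proof of Theorem 2(a)

If $k$ is bounded or $m_1>\alpha_0n$, the claim follows from Propositions 2 and 3. So let $k$ exceed a large constant, use the family of Section C.2, and suppose $m_2\le c\,n\sqrt{\log k}/(\varepsilon^2\sqrt{m_1})$. Present $p$ in the first $k-1$ rounds and $q$ in the last.

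Let $\mathcal W$ consist of the set of heavy elements, the reference counts with their chosen subsample, and the seed. Let $\beta(\mathcal W)$ be the conditional probability that the query $p$ is rejected. The tester is memoryless, so
$$\mathbb E(1-\beta(\mathcal W))^{k-1}\ge2/3-o(1).$$
Call $\mathcal W$ *typical* if $\beta(\mathcal W)\le10/(k-1)$ and at most $2\alpha n$ elements are heavy. Then $\mathcal W$ is typical with probability at least $0.65$.

We now imitate the query $q$ by altering only the counts of heavy elements. Write $P_u$ for the mass function of $\mathrm{Pois}(u)$. The posterior odds that an element with reference count $x$ is light are
$$o_x=(1-\alpha)e^{1-\alpha}\alpha^{x-1}\le e/\alpha .$$
Given $\mathcal W$, draw independent counts $Y'_i$ as follows. For light $i$ use $P_\lambda$. For heavy $i$ with $X_i=x$ use
$$Q_x(y)=P_\nu(y)+o_xP_\lambda(y)\xi(y).$$
This sums to one, and
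$$|Q_x(y)/P_\nu(y)-1|\le e^2\alpha^{y-1}|\xi(y)| .$$
By (10) the right side is at most $C\alpha$, which is at most $1$ when $\alpha_0$ is small. So $Q_x$ is a distribution. The same inequality gives $\chi^2(Q_x\|P_\nu)\le e^4\Gamma/\alpha$.

Given only $X_i=x$, the law of $Y_i'$ is
$$\frac{Q_x+o_xP_\lambda}{1+o_x}=\frac{P_\nu+o_xP_\lambda(1+\xi)}{1+o_x}.$$
This is exactly the conditional law of a count from the query $q$. Elements remain independent given the reference counts. The tester therefore rejects $Y'$ with probability at least $2/3-o(1)$.

On the other hand, fix a typical $\mathcal W$. The likelihood ratio of $Y'$ against the counts of the query $p$ has second moment at most $\exp(2e^4n\Gamma)$. By (11) this is at most $\sqrt k$ when $c$ is small. By the Cauchy–Schwarz inequality, $Y'$ is rejected with conditional probability at most
$$\big(10\sqrt k/(k-1)\big)^{1/2}\le0.1 .$$
Its overall rejection probability is thus at most $0.35+0.1$, a contradiction. ∎
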